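\documentclass[11pt, a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}
\usepackage{microtype}

\newcommand{\eqdef}{\triangleq}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newenvironment{proof}{\emph{Proof.}}{\hfill$\square$\medskip}

\begin{document}

\title{A Randomized Active-Set Algorithm for Approximating Monotone
Generalized Nash Equilibria with $\tilde O(n^{2/3}+\sqrt m)$ Solver Calls}
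\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We present a randomized algorithm for monotone generalized Nash equilibrium problems (GNEPs) with $n$ variables and $m$ shared affine inequalities. The pseudogradient is known, while the constraints are accessed through a solver that minimizes a convex function over the feasible set and reports the active constraints. For a Lipschitz pseudogradient and a feasible set with nonempty interior in a known box, both suitably normalized, the algorithm, called gRAP, finds a feasible point with gap at most $\epsilon$ after $O((n^{2/3}+\sqrt m)\ln^5(m/\epsilon))$ expected solver calls. Computations between calls are not counted. The bound covers nonlinear and merely monotone games, and is independent of the conditioning of the constraints. For $m\le3n$ and $\epsilon=n^{-4}$, we show that the deterministic complexity is $\Theta(n)$ calls, already for two-player zero-sum bilinear games, so that randomization gives a polynomial speedup. In the same regime, randomized methods need $\tilde\Omega(n^{1/5})$ calls.
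\end{abstract}

\section{Introduction}
Generalized Nash equilibrium problems (GNEPs) describe agents that pursue individual objectives under common constraints, as in energy markets, traffic networks, and game-theoretic model predictive control. When the pseudogradient of the game is monotone, the usual target is a variational equilibrium (v-GNE), that is, a solution of a monotone variational inequality (VI) over the shared feasible set $K$~\cite{FK07,FP03}. If the Jacobian of the pseudogradient is symmetric, one convex program over $K$ gives a v-GNE. It is therefore natural to measure the cost of asymmetry by the number of such programs needed to solve the game.

Many algorithms work in this way. Examples are relaxation schemes~\cite{PC82,Daf83}, extragradient and extrapolation methods~\cite{Kor76,KLL22}, and the Douglas--Rachford solver DR-DAQP~\cite{ABB26}, which also exploits the active sets of its quadratic programs (QPs). The standard complexity bounds for such methods grow polynomially with a condition number or with the inverse accuracy $1/\epsilon$. Cutting-plane methods avoid this dependence and use $O(n\ln(n/\epsilon))$ calls in dimension $n$~\cite{NY83,NOR10}. Generating the $m$ constraints of a polyhedron as they become active takes $O(m)$ calls.

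Other methods operate on the full list of constraints. For linear-quadratic GNEPs (LQ-GNEPs), one can solve a QP in the variables and multipliers jointly~\cite{ABP06,BT26b}, or pivot on the asymmetric Karush--Kuhn--Tucker (KKT) system, as in the gPAQ algorithm of Bemporad and Tatarenko~\cite{BT26}. On their test problems, all with $m\le6n$, gPAQ is faster than the methods that repeatedly call a QP solver over $K$. This raises the question of how good methods of the latter kind can be. In particular, can the active sets reported by the solver be used to solve an ill-conditioned game with far fewer than $n$ calls?

In this paper we show that they can, and that randomization is necessary for it. Our main contribution is an algorithm, called gRAP (``\textbf{g}ame solution by \textbf{R}andomized \textbf{A}ctive-set \textbf{P}robing''), which needs
\[
 O\bigl((n^{2/3}+\sqrt m)\ln^5(m/\epsilon)\bigr)
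\]
expected calls for every normalized Lipschitz monotone game over a polytope with nonempty interior (Sections~\ref{sec:formulation} and~\ref{sec:probing}). At inverse-polynomial accuracy, this is polynomially smaller than the cutting-plane bound whenever $m\le n^{2-c}$ for a constant $c>0$. For $m\le3n$ and $\epsilon=n^{-4}$, we then prove that deterministic methods need $\Omega(n)$ calls and randomized ones $\tilde\Omega(n^{1/5})$ (Section~\ref{sec:lower}). Section~\ref{sec:conclusion} lists open questions. All the results count solver calls only, and we make no claim about running time.

The separation contrasts with nonsmooth convex minimization over a box with a subgradient oracle, where cutting planes are optimal also among randomized methods~\cite{BGP17}. The closest result we know is that of Hazan and Koren~\cite{HK16}, who solve zero-sum matrix games with best-response oracles in randomized time of about the square root of the number of pure strategies. Their oracle is different, and their bound is polynomial in $1/\epsilon$.

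The new ingredient of gRAP is a dichotomy for random projections onto $K$. A few projections either reveal many new constraints on average, or certify that the pseudogradient at the unknown equilibrium is small outside a low-dimensional subspace. The certificate concerns almost all directions at once, whereas a cutting plane concerns one. We combine this with known tools: projective splitting~\cite{ES08}, inscribed ellipsoids~\cite{TKE88}, margin-based analysis of centroids~\cite{GNT04}, Gaussian smoothing~\cite{DBW12}, and the alternation of projections and rescalings~\cite{Chu15}. Gains from combining an $\ell_1$-type localization with Euclidean estimates also appear in~\cite{Log26}.

\subsection{Notation}
A prime denotes transposition, $\|\cdot\|$ is the Euclidean norm, and $\Pi_V$ is the orthogonal projector onto a subspace $V$. The letter $g$ denotes a standard Gaussian vector in $\rr^n$. For a nonempty compact set $X$ and a symmetric matrix $H\succeq0$, the Gaussian width is $w(X,H)\eqdef\ee\max_{x\in X}g'H^{1/2}x$. It is nondecreasing in $X$ and in $H$, and subadditive in $H$, since covariances of independent Gaussian vectors add. The symbols $\tilde O$ and $\tilde\Omega$ hide powers of $\ln(m/\epsilon)$.

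\section{Problem formulation and preliminaries}
\label{sec:formulation}
Let $x=(x_1,\ldots,x_N)\in\rr^n$ collect the decisions of $N$ players. Player $i$ solves
\begin{equation}
\begin{aligned}
 \min_{x_i}\ & J_i(x_i,x_{-i})\\
 \textrm{s.t. }& s_j(x)\eqdef b_j-a_j'x\ge0,\quad j=1,\ldots,m
\end{aligned}
\label{eq:player}
\end{equation}
where $J_i$ is differentiable and convex in $x_i$, and $a_j\ne0$. We call $(a_j,b_j)$ the $j$th \emph{row}. Let $K$ be the shared feasible set and $F\eqdef(\nabla_{x_1}J_1,\ldots,\nabla_{x_N}J_N)$ the pseudogradient. We look for an \emph{$\epsilon$-equilibrium}, that is, a point $y\in K$ with
\[
 \gap(y)\eqdef\max_{x\in K}F(y)'(y-x)\le\epsilon.
\]
At such a point no player can gain more than $\epsilon$ by a feasible unilateral deviation. The points of $K$ with zero gap are the v-GNEs, i.e., the solutions of VI$(K,F)$.

\begin{assumption}[Normalized monotone game]\label{ass:game}
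The set $K$ has nonempty interior, and its first $2n$ rows define the box $B\eqdef[-1,1]^n$. On $B$, the map $F$ is monotone and $1$-Lipschitz, and $\|F\|\le1$.
\end{assumption}
Other boxes and other bounds on $F$ reduce to these by scaling, which only affects the arguments of the logarithms below. No lower bound on the thickness of $K$ and no nondegeneracy condition is required.

\subsection{Solver calls}
A \emph{method} knows $n$, $m$, $\epsilon$, and $F$, but not the rows with $j>2n$. In a \emph{call}, it submits a lower semicontinuous convex function $\psi:\rr^n\to\rr\cup\{+\infty\}$. It receives the lexicographically smallest minimizer of $\psi$ over $K$, together with all the rows active there. Computations that do not involve unknown rows are free. A randomized method is run on an instance fixed in advance, and all its choices are assumed measurable. The following baseline is plain constraint generation.

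\begin{proposition}\label{prop:baseline}
Under Assumption~\ref{ass:game}, a deterministic method finds a v-GNE with at most $m-2n+1$ calls.
\end{proposition}
\begin{proof}
Solve the VI over the polytope defined by the known rows, and project its solution $y$ onto $K$. If $y\in K$, then $y$ is a v-GNE. Otherwise an unknown row is active at the projection, since the projection of $y$ onto the known polytope is $y$ itself. Add this row and repeat.
\end{proof}

\subsection{Gaussian and log-concave measures}
We use the following known results, in which $\zeta$ is a standard normal scalar.
\begin{itemize}
\item[(F1)] If $\chi:\rr^n\to\rr$ is $1$-Lipschitz, then $\ee[g\chi(g)]=\ee\nabla\chi(g)$. If also $\pp(\chi(g)\le a)\ge\frac12$, then $\pp(\chi(g)>a+\tau)\le\pp(\zeta>\tau)\le e^{-\tau^2/2}$ for all $\tau\ge0$~\cite{Led01}.
\item[(F2)] For any vectors $v_k$ and numbers $\tau_k\geq 0$, $\pp(|v_k'g|\le\tau_k\ \forall k)\ge\prod_k\pp(|v_k'g|\le\tau_k)$~\cite{Sid67}.
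\item[(F3)] A halfspace whose boundary contains the centroid of a log-concave probability density has probability between $1/e$ and $1-1/e$~\cite{LV07}.
\item[(F4)] For a nonempty compact convex set $X\subset\rr^n$ and $t>0$~\cite{McM91,Vit96},
\[
 (2\pi t)^{-n/2}\int e^{-\dist^2(x,X)/(2t)}\,dx\le e^{w(X,I)/\sqrt t}.
\]
\item[(F5)] If $v$ is uniform on the unit sphere of $\rr^d$, then $\pp(|v'x|>\tau\|x\|/\sqrt d)\le2e^{-\tau^2/2}$. Two subsets of this sphere of measure at least $\alpha$ contain points at distance $O(\sqrt{\ln(2/\alpha)/d})$~\cite{Led01}.
\end{itemize}

We will search for the pair formed by the equilibrium and its pseudogradient. The next lemma bounds the number of cuts needed in terms of a width instead of the dimension.

\begin{lemma}\label{lem:cuts}
Let $X\subset\rr^n$ be nonempty, compact, and convex, with diameter at most $D$. Suppose $w(X,\Pi_{W^\perp})\le\omega$ for a subspace $W$ of dimension at most $d$. Let $t\ge1$, $R>0$, and
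\[
 M\ge3\bigl(R^2/t+\omega/\sqrt t+d\ln(1+D)\bigr).
\]
For $k=1,\ldots,M$, let $z_k$ be the centroid of the density proportional to $\exp(-(\dist^2(x,X)+\|f\|^2)/(2t))$ on
\[
 \{z=(x,f)\in\rr^{2n}:\ v_i'(z-z_i)\ge0\ \ \forall i<k\}
\]
and let $v_k\in\rr^{2n}$ be arbitrary. Then there are weights $\pi_k\ge0$, $\sum_k\pi_k=1$, such that
\begin{equation}
 \sum_{k=1}^M\pi_k\Bigl(v_k'(z-z_k)-\tfrac18\|v_k\|^2\Bigr)\le8t
 \qquad\forall z=(x,f):\ x\in X,\ \|f\|\le R.
\label{eq:weights}
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:cuts}.
\end{proof}

\subsection{A barrier for the known rows}
Let $S\supseteq\{1,\ldots,2n\}$ index the rows known at some moment. Define
\[
 \phi_S(x)\eqdef\min\{-\ln\det E:\ E=E'\succ0,\ \|Ea_j\|\le s_j(x)\ \ \forall j\in S\}
\]
with $\min\varnothing=+\infty$. The optimal $E$ describes the largest ellipsoid centered at $x$ that satisfies the known rows. The function $\phi_S$ is convex, lower semicontinuous, and finite on the interior of $K$.

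\begin{proposition}\label{prop:barrier}
Let $\beta>0$ and $\bar x,\bar f\in\rr^n$. Let $x$ minimize $\bar f'x+\frac12\|x-\bar x\|^2+\beta\phi_S(x)$ over $K$, and let $E$ attain $\phi_S(x)$. Set $\nu\eqdef-\bar f-(x-\bar x)$ and $\hat a_j\eqdef a_j/s_j(x)$, $j\in S$. There are weights $\gamma_j\ge0$ and a nonnegative combination $r$ of the vectors $a_j$ active at $x$ such that
\begin{equation}
 \nu=\beta\sum_{j\in S}\gamma_j\hat a_j+r,\qquad
 \sum_{j\in S}\gamma_j\hat a_j\hat a_j'=E^{-2},\qquad
 \sum_{j\in S}\gamma_j=n.
\label{eq:john}
\end{equation}
Moreover, with $\Gamma(y)\eqdef\sum_{j\in S}\gamma_js_j(y)/s_j(x)$, every $y\in K$ satisfies $\Gamma(y)\ge0$ and
\begin{subequations}
\begin{align}
 \nu'(x-y)&\ge\beta(\Gamma(y)-n)\label{eq:john-a}\\
 E^{-1}(y-x)&\in(\Gamma(y)+n)\conv\{\pm E\hat a_j:\ j\in S\}.\label{eq:john-b}
\end{align}
\end{subequations}
\end{proposition}
\begin{proof}
The pair $(x,E)$ solves a convex program that satisfies Slater's condition. Write the multiplier of $\|Ea_j\|\le s_j(x)$ as $\beta\gamma_j/s_j(x)$, so that $\|E\hat a_j\|=1$ whenever $\gamma_j>0$. Stationarity in $x$ is the first equation in~\eqref{eq:john}. Stationarity in $E$ reads $2E^{-1}=EY+YE$, where $Y\eqdef\sum_j\gamma_j\hat a_j\hat a_j'$. This Lyapunov equation has the unique solution $Y=E^{-2}$, and the trace of $EYE$ gives $\sum_j\gamma_j=n$.

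Inequality~\eqref{eq:john-a} follows from $r'(x-y)\ge0$ and $\hat a_j'(x-y)=s_j(y)/s_j(x)-1$. Finally, $E^{-1}(y-x)=\sum_j\gamma_j\hat a_j'(y-x)\,E\hat a_j$ and $\sum_j\gamma_j|\hat a_j'(y-x)|\le\Gamma(y)+n$, which gives~\eqref{eq:john-b}.
\end{proof}

Since the call that returns $x$ also returns its active rows, the method can compute $\gamma_j$ and $r$ from~\eqref{eq:john}.

\section{Randomized active-set probing}
\label{sec:probing}
The algorithm proceeds in phases. Each phase shrinks a set $X$ containing the equilibrium and finds a new metric in which the bound on the pseudogradient at the equilibrium is halved. A phase consists of steps governed by a threshold $t$. Up to logarithmic factors, it needs $t+n/\sqrt t$ accepted steps, while the unknown rows cause $m/t$ rejections. Balancing these terms leads to the main result.

\subsection{A single step}
We describe a step in arbitrary linear coordinates, writing again $K$, $B$, and $a_j$ for the transformed data. Let $\Phi$ be a continuous monotone map on $B$, let $x^\star$ solve VI$(K,\Phi)$, and let $z^\star\eqdef(x^\star,\Phi(x^\star))$. Given an integer $q\ge256$ and $t\ge1$, set
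\[
 \sigma\eqdef(8\ln4m)^{-1/2},\qquad \bar n\eqdef n+\sqrt{nt},\qquad \beta\eqdef t/\bar n.
\]
A \emph{step at} $\bar z=(\bar x,\bar f)\in\rr^{2n}$ does the following.
\begin{enumerate}
\item With one call, obtain $x$, $E$, $r$, and $\Gamma$ as in Proposition~\ref{prop:barrier}.
\item Set $T\eqdef(I+\sigma^{-2}E^{-2})^{-1/2}$, and let $p(g)$ be the projection of $Tr+g$ onto
\[
 T^{-1}(K-x)=\{h:\ (Ta_j)'h\le s_j(x),\ j=1,\ldots,m\}.
\]
Draw independent standard Gaussian vectors $g_1,\ldots,g_q$ and set $g_{q+i}\eqdef-g_i$. Compute the \emph{probes} $p(g_1),\ldots,p(g_{2q})$ with $2q$ calls, each of which is a QP. Set
\[
 \Delta\eqdef\frac1{2q}\sum_{i=1}^{2q}Tp(g_i),\qquad
 \theta\eqdef\frac1{2q}\sum_{i=1}^{2q}g_i'(g_i-p(g_i))
\]
and let $V$ be the span of the vectors $Ta_j$ active at one or more probes.
\item Without any call, compute the solution $u$ of the strongly monotone VI over $B$ with map $u\mapsto\Phi(u)-\bar f+u-\bar x$.
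\item If $\theta+\dim V\le t$, the step is \emph{accepted} and returns the cut
\[
 v\eqdef(d_x+d_u,\ d_x+\Delta-d_u),\qquad d_x\eqdef x-\bar x,\quad d_u\eqdef u-\bar x.
\]
Otherwise it is \emph{rejected}. In both cases, all returned rows are then added to $S$.
\end{enumerate}
When discussing a step, $S$ always denotes its value at the beginning of that step. For an LQ-GNEP, the problem in item~3 is of the form solved by gPAQ~\cite{BT26}. The \emph{loss} of a step, which the method cannot evaluate, is
\begin{equation}
 \Lambda\eqdef\Phi(x^\star)'(x+\Delta-x^\star)+\beta\Gamma(x^\star)+(\Phi(u)-\Phi(x^\star))'(u-x^\star).
\label{eq:loss}
\end{equation}
All three terms are nonnegative, the first one because $x+\Delta\in K$.

\begin{lemma}\label{lem:loss}
Every accepted step satisfies $\Lambda\le v'(z^\star-\bar z)-\frac18\|v\|^2+2t$.
\end{lemma}
\begin{proof}
Since $0\in T^{-1}(K-x)$, the projection $p=p(g)$ satisfies $(Tr+g-p)'p\ge0$, that is,
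\begin{equation}
 \|g-p\|^2-r'Tp\le g'(g-p),\qquad\text{where } r'Tp\le0.
\label{eq:probe}
\end{equation}
Averaging over the probes and using $\sum_ig_i=0$ gives $\|T^{-1}\Delta\|^2-r'\Delta\le\theta\le t$. As $\|T^{-1}\Delta\|^2=\|\Delta\|^2+\sigma^{-2}\|E^{-1}\Delta\|^2$ and $r'\Delta\le0$, we get
\begin{equation}
 \|\Delta\|^2-r'\Delta\le t,\qquad \|E^{-1}\Delta\|^2\le t.
\label{eq:shift}
\end{equation}
By~\eqref{eq:john} and the Cauchy--Schwarz inequality, $|\sum_j\gamma_j\hat a_j'\Delta|\le\sqrt{nt}$. Together with~\eqref{eq:john-a} and $\beta\bar n=t$, this yields
\[
 \beta\Gamma(x^\star)\le\nu'(x+\Delta-x^\star)+t-r'\Delta.
\]
The definition of $u$ gives $\Phi(u)'(u-x^\star)\le(\bar f-d_u)'(u-x^\star)$. Write $z^\star-\bar z=(e_x,e_f)$ and recall that $\nu=-\bar f-d_x$. Then
\begin{align*}
 \Lambda&\le(e_f-d_x)'(d_x+\Delta-e_x)-(e_f+d_u)'(d_u-e_x)+t-r'\Delta\\
 &=v'(z^\star-\bar z)-d_x'(d_x+\Delta)-\|d_u\|^2+t-r'\Delta.
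\end{align*}
We have $d_x'(d_x+\Delta)\ge\frac12\|d_x\|^2-\frac12\|\Delta\|^2$ and $\|v\|^2\le4\|d_x\|^2+4\|d_u\|^2+2\|\Delta\|^2$. Hence $d_x'(d_x+\Delta)+\|d_u\|^2\ge\frac18\|v\|^2-\|\Delta\|^2$, and~\eqref{eq:shift} completes the proof.
\end{proof}

\subsection{What the probes reveal}
The following two lemmas form the dichotomy announced in the introduction. Their probabilities refer to $g_1,\ldots,g_q$, everything that precedes being fixed. The first lemma shows that a step is likely to be rejected only if it reveals many rows on average.

\begin{lemma}\label{lem:reject}
Let $\kappa(g)$ be the number of rows outside $S$ that are active at $p(g)$. The probability that the step is rejected is at most
\[
 \frac{3q}{t}\bigl(16+10\ln(2m)\,\ee\kappa(g)\bigr).
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:reject}.
\end{proof}

The second lemma turns one scalar inequality into a bound in all the directions orthogonal to $V$.

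\begin{lemma}\label{lem:certificate}
Let $\eta\eqdef2^{-14}$. Let $\ell$ be an affine function, fixed before $g_1,\ldots,g_q$ are drawn, with $\ell\ge0$ on $K$ and $\|\nabla\ell\|\le1$. With probability at least $1-e^{-q/1600}$,
\begin{equation}
 \ell(x+\Delta)\le\eta\quad\Longrightarrow\quad\dist(T\nabla\ell,V)\le\tfrac14.
\label{eq:certificate}
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:certificate}.
\end{proof}

\subsection{The algorithm}
Let $0<\epsilon\le\frac12$ and $L\eqdef\ln(m/\epsilon)$. Let $F_\rho(x)\eqdef F(x)+\rho x$, where $\rho\eqdef\epsilon/(4n)$. With an absolute constant $c_0\geq 256$ to be fixed below, set
\begin{equation}
\begin{aligned}
 P&\eqdef\lceil\log_2(n^2/\epsilon^3)\rceil, & q&\eqdef\lceil c_0L\rceil\\
 t&\eqdef2000\,q\,(n^{2/3}+\sqrt m), & R&\eqdef100Pt/\eta\\
 \omega&\eqdef n+101P^2\bar n\sqrt{2\ln2m}/\sigma,\quad & D&\eqdef4^P(2\sqrt n+202P^2\bar n/\sigma)
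\end{aligned}
\label{eq:parameters}
\end{equation}
and $M\eqdef\lceil3(R^2/t+\omega/\sqrt t+Pt\ln(1+D))\rceil$.

A \emph{run} of gRAP starts from $S=\{1,\ldots,2n\}$, $X=B$, the quadratic form $H=I$, and $G=2$. It performs $P$ phases, each as follows.
\begin{enumerate}
\item[(a)] Pass to the coordinates $H^{1/2}x$, in which $H$ becomes the identity, and set $\Phi(y)\eqdef(R/G)H^{-1/2}F_\rho(H^{-1/2}y)$.
\item[(b)] For $k=1,\ldots,M$, compute the centroid $z_k$ of Lemma~\ref{lem:cuts}. Repeat steps at $z_k$ until one is accepted, and let $v_k$ be its cut.
\item[(c)] Compute weights satisfying~\eqref{eq:weights}, and select the $k$th accepted step with probability $\pi_k$.
\item[(d)] Using the data of the selected step, set $G^+\eqdef G/2$ and
\begin{subequations}
\begin{align}
 X^+&\eqdef\bigl\{y\in X:\ E^{-1}(y-x)\in101P\bar n\conv\{\pm E\hat a_j:\ j\in S\}\bigr\}\label{eq:X}\\
 H^+&\eqdef T^{-1}(I+15\Pi_V)T^{-1}.\label{eq:H}
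\end{align}
\end{subequations}
Expressed in the original coordinates, these are the next $G$, $X$, and $H$.
\end{enumerate}
The run is aborted if $X$ becomes empty or if it needs more than $2PM$ steps in total. Otherwise, one call computes the projection $y$ onto $K$, in the original coordinates, of the point $u$ of the last selected step. Another call, a linear program, evaluates $\gap(y)$. Independent runs are repeated until $\gap(y)\le\epsilon$.

\begin{lemma}\label{lem:geometry}
In every phase that is started, the set $X$, in the coordinates of item~(a), satisfies the hypotheses of Lemma~\ref{lem:cuts} with $\omega$, $D$ as in~\eqref{eq:parameters} and $d=Pt$.
\end{lemma}
\begin{proof}
By~\eqref{eq:H}, each phase adds to $H$ the form $\sigma^{-2}E^{-2}$ and a positive semidefinite form of rank $\dim V\le t$. The hull in~\eqref{eq:X} has at most $2m$ generators, all of norm at most $1$. Therefore
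\[
 w(X^+,\sigma^{-2}E^{-2})\le101P\bar n\sqrt{2\ln2m}/\sigma.
\]
The width of a set with respect to a quadratic form does not depend on the coordinates, the sets $X$ are nested, and initially $w(B,I)\le n$. By subadditivity, at any time $H=H_0+H_1$ with $H_0,H_1\succeq0$, $w(X,H_0)\le\omega$, and $\operatorname{rank}H_1\le Pt$. In coordinates where $H=I$, let $W$ be the range of $H_1$. Then $H_1\preceq\Pi_W$, so $\Pi_{W^\perp}\preceq H_0$ and $w(X,\Pi_{W^\perp})\le\omega$.

Finally, $(h'H^+h)^{1/2}\le4(\|h\|+\|E^{-1}h\|/\sigma)$. Thus a phase turns a diameter $\delta$ into at most $4(\delta+202P\bar n/\sigma)$. The initial diameter is $2\sqrt n$, which gives the bound $D$.
\end{proof}

\subsection{Main result}
\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:game} hold and let $0<\epsilon\le\frac12$. With probability one, gRAP terminates with an $\epsilon$-equilibrium of~\eqref{eq:player}. Its expected number of solver calls is
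\[
 O\bigl((n^{2/3}+\sqrt m)\ln^5(m/\epsilon)\bigr)
\]
where the implied constant is absolute.
\end{theorem}
\begin{proof}
The number $PM$ is bounded by a polynomial in $q$, $m$, and $L$. We can therefore fix $c_0$ so that $2PMe^{-q/1600}\le\frac1{10}$. Then $P=O(L)$, $R^2/t=O(tL^2)$, $\ln(1+D)=O(L)$, and
\[
 \omega/\sqrt t=O\bigl((n/\sqrt t+\sqrt n)L^3\bigr)=O(n^{2/3}L^3)=O(tL^2).
\]
Hence $M=O(tL^2)$, and a run makes at most $2PM(2q+1)+2=O((n^{2/3}+\sqrt m)L^5)$ calls. Since the output is tested exactly, it suffices to show that a run succeeds with probability at least $\frac7{10}$.

\emph{Rejections.} A row leaves the complement of $S$ at most once, so the sum of $\kappa(g_1)$ over all steps is at most $m$. By Lemma~\ref{lem:reject}, the expected number of rejections in a run is at most
\[
 \frac{3q}t\bigl(32PM+10m\ln2m\bigr)\le0.024\,PM+0.015\sqrt m\ln2m\le\frac{PM}{10}
\]
where we used $M\ge t\ge\sqrt m\ln2m$. A run needs $PM$ accepted steps. By Markov's inequality, it exhausts its step budget with probability at most $\frac1{10}$.

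\emph{Invariant.} Let $x^\star$ be the solution of VI$(K,F_\rho)$, and consider the property
\begin{equation}
 x^\star\in X,\qquad \|H^{-1/2}F_\rho(x^\star)\|\le G.
\label{eq:invariant}
\end{equation}
It holds initially. Suppose it holds at the start of a phase, so that $\|\Phi(x^\star)\|\le R$ in the coordinates of the phase. Lemma~\ref{lem:certificate} then applies at each step of the phase to
\[
 \ell(y)\eqdef\Phi(x^\star)'(y-x^\star)/R.
\]
By the choice of $c_0$, the probability that~\eqref{eq:certificate} fails at some step of a phase that starts with~\eqref{eq:invariant} is at most $\frac1{10}$ over the whole run.

By Lemmas~\ref{lem:cuts}, \ref{lem:loss}, and~\ref{lem:geometry}, the losses of the accepted steps satisfy $\sum_k\pi_k\Lambda_k\le10t$. As they are nonnegative, the selected step has
\begin{equation}
 \Lambda\le100Pt=\eta R
\label{eq:selected}
\end{equation}
except with probability $1/(10P)$.

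Assume that~\eqref{eq:certificate} and~\eqref{eq:selected} hold for the selected step. The second term of~\eqref{eq:loss} gives $\Gamma(x^\star)\le100P\bar n$, and so $x^\star\in X^+$ by~\eqref{eq:john-b}. The first term gives $\ell(x+\Delta)\le\eta$. Thus $f\eqdef T\nabla\ell$ satisfies $\dist(f,V)\le\frac14$ and $\|f\|\le1$, and
\[
 \nabla\ell'(H^+)^{-1}\nabla\ell=\dist^2(f,V)+\tfrac1{16}\|\Pi_Vf\|^2\le\tfrac18.
\]
Since $\nabla\ell=H^{-1/2}F_\rho(x^\star)/G$, this proves~\eqref{eq:invariant} for the next phase.

\emph{Accuracy.} With probability at least $\frac7{10}$, none of the above failures occurs. The run is then completed, and~\eqref{eq:selected} holds in the last phase, where $G=2^{2-P}\le4\epsilon^3/n^2$. The third term of~\eqref{eq:loss} gives $\rho\|u-x^\star\|^2\le\eta G$ in the original coordinates. Therefore $\|y-x^\star\|\le\|u-x^\star\|\le\epsilon/(32\sqrt n)$. For every $x\in K$,
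\begin{align*}
 F(y)'(y-x)&=F(y)'(y-x^\star)+(F(y)-F(x^\star))'(x^\star-x)+F(x^\star)'(x^\star-x)\\
 &\le(1+2\sqrt n)\|y-x^\star\|+\rho\,x^{\star\prime}(x-x^\star)\le\tfrac3{32}\epsilon+\rho n<\epsilon.
\end{align*}
Hence the run succeeds.
\end{proof}

If $F$ is strongly monotone with modulus $\mu$, an $\epsilon$-equilibrium is within distance $\sqrt{\epsilon/\mu}$ of the v-GNE. The number of calls needed to approximate the v-GNE in distance is then polylogarithmic in $1/\mu$.

\section{Lower bounds}
\label{sec:lower}
We now show that randomization is needed in Theorem~\ref{thm:main}, and that its benefit is at most polynomial. Both bounds remain valid if the solver also minimizes nonconvex lower semicontinuous functions globally. They use a hidden chain of directions, as in~\cite{NY83,Nem94,WS16}. The point specific to games is that an optimizer responds to a new constraint along the hidden direction, whereas the equilibrium also moves along its rotation by a right angle.

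Let $n\ge4$ be even. Identify $x=(x_1,x_2)\in\rr^n$ with $x_1+\ii x_2\in\mathbb C^{n/2}$, and let $\langle v,x\rangle$ be the Hermitian product, linear in $x$. The zero-sum game $J_2=-J_1=x_1'x_2/\sqrt n$ has $F(x)=\ii x/\sqrt n$. Given $\delta>0$ and Hermitian-orthonormal vectors $v_1,\ldots,v_k$, $2\le k\le n/2$, set
\[
 h_1(x)\eqdef(k-1)\delta,\qquad h_j(x)\eqdef-\im\langle v_{j-1},x\rangle-2\delta\quad(j\ge2).
\]
The rows of \emph{level} $j$ are
\[
 c_j(x)\eqdef\re\langle v_j,x\rangle-h_j(x)\ge0,\qquad h_j(x)\le k\delta
\]
the second being omitted for $j=1$, where it always holds. Let $K_j$ be the set of points of $B$ that satisfy levels $1,\ldots,j$, and let $K\eqdef K_k$, so that $m\le3n$.

Let $\lambda_j\eqdef(k+1-j)\delta$ and $x^\star\eqdef\sum_{j=1}^k(\lambda_{j+1}-\ii\lambda_j)v_j$. Direct substitution gives
\[
 c_j(x^\star)=0,\qquad h_j(x^\star)<k\delta,\qquad
 \ii x^\star=\sum_{j=1}^k\lambda_j\nabla c_j,\qquad \|x^\star\|^2\le2k^3\delta^2.
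\]
The gradients $\nabla c_1=v_1$ and $\nabla c_j=v_j+\ii v_{j-1}$ are linearly independent. Hence, if $x^\star\in\operatorname{int}B$, Assumption~\ref{ass:game} holds and every $y\in K$ satisfies
\begin{equation}
 \gap(y)\ge F(x^\star)'(y-x^\star)=\frac1{\sqrt n}\sum_{j=1}^k\lambda_jc_j(y)\ge\frac{\delta\,c_k(y)}{\sqrt n}.
\label{eq:gap-lower}
\end{equation}
In both proofs below, we append to the method one call that projects its output onto $K$. A feasible output is then the last answer of the solver. For a submitted function $\psi$, we order points lexicographically by $(\psi(x),x)$, so that the solver returns the \emph{first} point of $K$.

\subsection{Deterministic methods}
\begin{theorem}\label{thm:deterministic}
Let $n\ge4$ be even and $\epsilon\le n^{-4}$. For every deterministic method making at most $n/2-2$ calls, there is a two-player zero-sum bilinear game satisfying Assumption~\ref{ass:game}, with $m\le3n$, on which the method does not return an $\epsilon$-equilibrium.
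\end{theorem}
\begin{proof}
Take $k=n/2$ and $\delta=1/(2k^{3/2})$, so that $\|x^\star\|<1$. We choose $v_j$ during call $j$. Let $x_\perp$ be the component of $x$ orthogonal to the complex span of $v_1,\ldots,v_{j-1}$. The compact set
\[
 \{x\in K_{j-1}:\ h_j(x)\le\min\{k\delta,\|x_\perp\|\}\}
\]
contains $K$ for every choice of $v_j,\ldots,v_k$. Answer with its first point $x$, and set $v_j\eqdef x_\perp/\|x_\perp\|$, or any admissible vector if $x_\perp=0$.

Then $x\in K_j$, $\langle v_j,x\rangle$ is real, and $\langle v_l,x\rangle=0$ for $l>j$, however these vectors are chosen later. Thus $c_l(x)=2\delta$ and $h_l(x)=-2\delta$ for all $l>j$. It follows that $x$ is the first point of the final set $K$, and that its active rows are already determined. There are at most $k-1$ calls, including the appended one. By~\eqref{eq:gap-lower}, the last answer has gap at least $2\delta^2/\sqrt n=4n^{-7/2}>\epsilon$.
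\end{proof}

For $m\le3n$ and $\epsilon=n^{-4}$, Proposition~\ref{prop:baseline} and Theorem~\ref{thm:deterministic} show that the deterministic complexity is $\Theta(n)$, while Theorem~\ref{thm:main} gives $O(n^{2/3}\ln^5n)$. Odd $n$ is covered, here and below, by adding a variable that appears only in the box.

\subsection{Randomized methods}
Against a randomized method the chain must be drawn in advance. The following lemma replaces the adaptive choice of $v_j$.

\begin{lemma}\label{lem:first}
There is an absolute constant $c$ such that the following holds for large $n$ and $\tau\eqdef c\sqrt{\ln n}$. Let $v$ be uniform on the unit sphere of a complex subspace of real dimension at least $n/2$. Then $\pp(|\langle v,x\rangle|>\tau)\le n^{-4}$ for each fixed $x\in B$. Moreover, fix $\psi$, a compact set $Z\subseteq B$, and a continuous function $h$. Let $x(v)$ be the first point of $\{x\in Z:\ \re\langle v,x\rangle\ge h(x)\}$. The probability that $x(v)$ exists and
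\[
 |\langle v,x(v)\rangle|>\max\{h(x(v)),0\}+\tau
\]
is at most $n^{-2}$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:first}.
\end{proof}

\begin{theorem}\label{thm:randomized}
There is an absolute constant $c'>0$ such that the following holds for large even $n$ and $\epsilon\le1/n$. For every randomized method making at most $c'n^{1/5}(\ln n)^{-2/5}$ calls, there is a two-player zero-sum bilinear game satisfying Assumption~\ref{ass:game}, with $m\le3n$, on which the method returns an $\epsilon$-equilibrium with probability at most $1/n$.
\end{theorem}
\begin{proof}
Let $k\eqdef\lfloor c'n^{1/5}(\ln n)^{-2/5}\rfloor+2$ and $\delta\eqdef3k\tau$, and draw $v_1,\ldots,v_k$ uniformly. The vector $x^\star$ has a uniform direction and norm at most $5k^{5/2}\tau$. By~(F5), for small $c'$ it lies in $\operatorname{int}B$ except with probability $n^{-2}$.

Simulate the method by answering call $j$ with the set $K_j$ in place of $K$, and let $x^j$ be the answer. Given the random choices of the method, its $j$th objective depends only on $v_1,\ldots,v_{j-1}$. Apply Lemma~\ref{lem:first} to $v_j$, with $h=h_j$ and $Z=\{x\in K_{j-1}:\ h_j(x)\le k\delta\}$. Write $a\eqdef\max\{h_j(x^j),0\}\le k\delta$, and note that $|\re\langle v_j,x^j\rangle|\ge a$. Except with probability $n^{-2}$,
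\[
 (\im\langle v_j,x^j\rangle)^2\le(a+\tau)^2-a^2\le2k\delta\tau+\tau^2<\delta^2.
\]
Since $x^j$ depends only on $v_1,\ldots,v_j$, we also have $|\langle v_l,x^j\rangle|\le\tau\le\delta/3$ for all $l>j$, except with probability $kn^{-4}$. These inequalities give $c_l(x^j)\ge\delta/2$ and $h_l(x^j)<0$ for all $l>j$.

The exceptional probabilities sum to at most $1/n$. Outside the exceptional events, each $x^j$ is the first point of $K$ and has no active row of level above $j$. By induction, the actual run coincides with the simulation. It has at most $k-1$ calls, so by~\eqref{eq:gap-lower} its last answer has gap at least $\delta^2/(2\sqrt n)>\epsilon$. The method thus fails, on an instance with $x^\star\in\operatorname{int}B$, with probability at least $1-1/n$. Averaging over such instances gives the claim.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}
We have proved that $\tilde O(n^{2/3}+\sqrt m)$ expected convex programs over the shared polytope, together with their active sets, suffice to approximate an equilibrium of any game satisfying Assumption~\ref{ass:game}. For $m\le3n$ and $\epsilon=n^{-4}$, deterministic methods need a number of calls proportional to $n$, whatever objectives they submit. The linear cost of asymmetry in this model is therefore due to determinism.

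The exact randomized exponent in this regime, which lies between $1/5$ and $2/3$, remains open. We also do not know whether the term $\sqrt m$ can be removed, or whether the barrier calls can be replaced by QPs. A practical version of gRAP would further require a cheaper substitute for the centroids of Lemma~\ref{lem:cuts}.

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:cuts}}
\label{app:cuts}
\begin{proof}
By the minimax theorem, it suffices to exclude a point $z=(x_0,f_0)$, with $x_0\in X$ and $\|f_0\|\le R$, such that
\[
 v_k'(z-z_k)>8t+\tfrac18\|v_k\|^2\ge2\sqrt t\,\|v_k\|,\qquad k=1,\ldots,M.
\]
Suppose that such a point exists. In particular, all $v_k$ are nonzero. Let $\mathfrak m$ be the measure with log-concave density $(2\pi t)^{-n}\exp(-(\dist^2(x,X)+\|f\|^2)/(2t))$, and let $Z$ be the intersection of the $M$ halfspaces.

The set $X$ lies in the product of $\Pi_{W^\perp}X$ and a cube of side $D$ in $W$. Each coordinate of the cube contributes a factor $1+D/\sqrt{2\pi t}\le1+D$ to the total mass. By~(F3) and~(F4),
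\[
 \mathfrak m(Z)\le(1-1/e)^M(1+D)^de^{\omega/\sqrt t}.
\]
On the other hand, $\mathfrak m$ dominates the Gaussian measure with mean $(x_0,0)$ and covariance $tI$. The set $Z$ contains $z+Y$, where $Y\eqdef\{y:\ |v_k'y|\le2\sqrt t\|v_k\|\ \forall k\}$ is symmetric. Averaging the Gaussian density at $z+y$ and $z-y$ shows that the displacement $(0,f_0)$ costs at most a factor $e^{-R^2/(2t)}$. Since $\pp(|\zeta|\le2)>0.95$, (F2) gives
\[
 \mathfrak m(Z)\ge e^{-R^2/(2t)}\,0.95^M.
\]
As $0.95/(1-1/e)>e^{1/3}$, the two estimates contradict the assumption on $M$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:reject}}
\label{app:reject}
\begin{proof}
The map $p$ is nonexpansive and piecewise affine. For almost every $g$, its Jacobian is the orthogonal projector onto the null space of the vectors $Ta_j$ active at $p(g)$~\cite{FP03}. Let $\varrho(g)$ be the rank of these vectors. Integration by parts, as in~(F1), gives $\ee\varrho(g)=\ee[g'(g-p(g))]$. We have $\theta\ge0$ by~\eqref{eq:probe}, and $\dim V\le\sum_{i=1}^{2q}\varrho(g_i)$. By Markov's inequality, it suffices to prove
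\begin{equation}
 \ee[g'(g-p(g))]\le16+10\ln(2m)\,\ee\kappa(g).
\label{eq:rank}
\end{equation}

For a set $U$ of $k$ rows outside $S$, define
\begin{align*}
 N_U&\eqdef\{h:\ (Tr)'h=0,\ (Ta_j)'h=0\ \ \forall j\in U\}\\
 K_U&\eqdef\{h\in N_U:\ (Ta_j)'h\le s_j(x)\ \ \forall j\in S\}
\end{align*}
and $d_U(g)\eqdef\dist(2g,K_U)$. For $j\in S$ we have $\|Ta_j\|\le\sigma\|Ea_j\|\le\sigma s_j(x)$. Hence $2\Pi_{N_U}g\notin K_U$ with probability at most $me^{-1/(8\sigma^2)}=\frac14$. As $N_U$ has codimension at most $k+1$, Markov's inequality gives $\|g-\Pi_{N_U}g\|^2>4(k+1)$ with probability at most $\frac14$. Therefore $\pp(d_U\le4\sqrt{k+1})\ge\frac12$.

The function $d_U$ is $2$-Lipschitz. By~(F1), for every $y\ge0$,
\[
 \pp\bigl(d_U^2>32(k+1)+16k\ln2m+16y\bigr)\le(2m)^{-k}e^{-y}.
\]
There are at most $m^k$ sets of size $k$, so these probabilities sum over all $U$ to at most $2e^{-y}$. Consequently, there is a random variable $Y\ge0$ with $\ee Y\le2$ such that
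\begin{equation}
 d_U(g)^2\le32(|U|+1)+16|U|\ln2m+16Y\qquad\text{for all }U.
\label{eq:uniform}
\end{equation}

Now let $U$ be the set of rows outside $S$ that are active at $p=p(g)$, and let $h$ be the point of $K_U$ nearest to $2g$. Since $s_j(x)\ge0$, the point $h$ satisfies every row active at $p$. The vector $Tr+g-p$ is a nonnegative combination of the active normals, so $(Tr+g-p)'(h-p)\le0$. Also $(Tr)'(h-p)=-r'Tp\ge0$. Thus $(g-p)'(h-p)\le0$, and
\[
 g'(g-p)+\|g-p\|^2=(g-p)'(2g-p)\le(g-p)'(2g-h)\le\|g-p\|\,d_U(g).
\]
It follows that $g'(g-p)\le d_U(g)^2/4$. Taking expectations and using~\eqref{eq:uniform} gives the bound $16+(8+4\ln2m)\ee\kappa(g)$. This implies~\eqref{eq:rank} because $m\ge2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:certificate}}
\label{app:certificate}
\begin{proof}
Let $f\eqdef T\nabla\ell$, so that $\|f\|\le1$. The function $\chi(g)\eqdef\ell(x+Tp(g))$ is nonnegative and $1$-Lipschitz, and $\ell(x+\Delta)=\frac1{2q}\sum_{i=1}^{2q}\chi(g_i)$. By the form of the Jacobian of $p$ recalled in Appendix~\ref{app:reject}, almost surely $f-\nabla\chi(g_i)\in V$ for all $i$. Let $b\eqdef\ee\nabla\chi(g)=\ee[g\chi(g)]$.

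\emph{Case 1: $\|b\|\le\frac18$.} Let $\hat b\eqdef\frac1q\sum_{i=1}^q\nabla\chi(g_i)$. The mean of $\|\hat b-b\|$ is at most $q^{-1/2}\le\frac1{16}$, and replacing one $g_i$ changes this norm by at most $2/q$. By the bounded differences inequality, $\|\hat b-b\|\le\frac18$ except with probability $e^{-q/512}$. In that event $\dist(f,V)\le\|\hat b\|\le\frac14$, so the conclusion of~\eqref{eq:certificate} holds.

\emph{Case 2: $\|b\|>\frac18$.} We claim that $\alpha\eqdef\pp(\chi(g)>\frac1{16})\ge\frac1{200}$. We may assume $\alpha\le\frac12$. Then, by~(F1), the positive part $(\chi-\frac1{16})_+$ is stochastically dominated by $\zeta_+$. The variable $\xi\eqdef b'g/\|b\|$ is standard normal, $\ee\zeta_+\le\frac12$, and $\ee\zeta_+^4=\frac32$. H\"older's inequality gives
\[
 \tfrac18<\ee[\xi\chi]\le\tfrac1{16}\ee\xi_++\ee\bigl[\xi_+(\chi-\tfrac1{16})_+\bigr]\le\tfrac1{32}+\sqrt{\tfrac32\alpha}
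\]
which proves the claim. By Chernoff's bound, except with probability $e^{-q/1600}$, at least $q/400$ of the values $\chi(g_1),\ldots,\chi(g_q)$ exceed $\frac1{16}$. In that event $\ell(x+\Delta)\ge1/12800>\eta$, so the premise of~\eqref{eq:certificate} is false.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:first}}
\label{app:first}
\begin{proof}
Points of $B$ have norm at most $\sqrt n$, so the first assertion follows from~(F5) for large $c$. Suppose that the set $A$ of vectors $v$ described in the second assertion has measure above $n^{-2}$. For each $v\in A$, some $n$th root of unity $\vartheta$ satisfies
\begin{equation}
 \re\langle\vartheta v,x(v)\rangle\ge|\langle v,x(v)\rangle|\cos(\pi/n)\ge h(x(v))+\tau/2.
\label{eq:rotate}
\end{equation}
A single $\vartheta$ therefore works on a subset $A_0\subseteq A$ of measure above $n^{-3}$.

Choose, one coordinate at a time, a lexicographic median of $(\psi(x(v)),x(v))$ over $A_0$. By the first assertion, the vectors of $A_0$ that attain the median have measure at most $n^{-4}$. The subsets $A_-$ and $A_+$ of $A_0$ lying strictly before and after the median thus have measure at least $\frac12n^{-3}-n^{-4}\ge n^{-4}$.

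By~(F5), for large $c$ there are $v_-\in A_-$ and $v_+\in A_+$ with $\|\vartheta v_--v_+\|\le\tau/(2\sqrt n)$. Then~\eqref{eq:rotate} gives $\re\langle v_+,x(v_-)\rangle\ge h(x(v_-))$. So $x(v_-)$ is feasible for $v_+$ and strictly precedes $x(v_+)$, a contradiction.
\end{proof}

\end{document}
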